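# Melting the Cascade: Regularizer-Induced Transitions of Deep Linear Networks at Positive Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tuning the $L_2$ regularization strength of a deep linear network produces a cascade of transitions, one for each learned feature. These are transitions between minima at zero noise, and Ladewig, Ersoy and Wiesner asked whether they can be true thermodynamic phase transitions. We answer this for the Gibbs measure of the weights, in the limit where the number of outputs and a common hidden width, at least as large, grow proportionally. For finitely many features, with white inputs or a teacher in generic position, we derive the exact free energy. With two or more hidden layers, every first-order transition survives at low temperature. For square networks with white inputs we find the phase diagram in closed form: each feature has one first-order line ending at a critical point, except with one hidden layer, where no transition survives. For extensively many features the answer depends on the data. White inputs admit no first-order transition of the extensive free energy at any positive temperature. With two or more hidden layers, we construct non-aligned data that have one at all sufficiently low temperatures.

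## I. Introduction

A crossing of two ground-state energies is only a candidate for a phase transition. Thermal noise may preserve it or wash it out, and entropy decides the outcome in the limit of many degrees of freedom.

Deep learning offers a clean instance of this problem. The strength $\beta$ of an $L_2$ regularizer acts as an external field [2]. Ladewig, Ersoy and Wiesner [1] showed that lowering it drives a deep linear network through a **cascade**. If the input and input-output covariances are aligned, each singular direction is learned at its own critical $\beta$, continuously with one hidden layer and by a jump with more. The landscape for white inputs is classified in [3], a Landau theory is developed in [4], and noise-activated escape between minima is studied in [5].

Ref. [1] leaves open whether the cascade consists of thermodynamic transitions of large models. The Gibbs measure of deep linear networks has been solved for a fixed number of outputs [6–8], and its low-temperature asymptotics for a vanishing target are known [9]. When the number of outputs grows with the width, however, each feature competes with a thermal bulk of singular values, and one faces a non-convex multi-matrix model. We address three questions:

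- **(S) survival:** Do individual transitions persist at positive temperature?
- **(PD) phase diagram:** Where and how do they end?
- **(EF) extensive features:** Can a finite fraction of all features be learned in one jump?

**Summary of the Key Findings**

- **(S)** For finitely many features satisfying condition (F) below, the free energy is an exact sum of Landau functions (Theorem 1). With at least two hidden layers, all jumps persist at low temperature (Theorem 2).
- **(PD)** For square networks with white inputs, the equation of state is algebraic and of van der Waals type. It gives the critical point at every depth $n\ge3$ and excludes any transition at $n=2$ (Theorem 3).
- **(EF)** White inputs round every extensive jump at any positive temperature. For $n\ge3$, some non-aligned data preserve one at low temperature (Theorem 4).

The main new tool is a large deviation principle for the extreme singular values of a tilted product of real Gaussian matrices. Discontinuous outlier transitions were found for spiked one-matrix models by Baik and Wang [10]. Mergny and Potters [11] treated the top eigenvalue of untilted products by physics methods.

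### A. Model Setup & Data

The macrostate is $\boldsymbol W=W^{(n)}\cdots W^{(1)}$, with real weights and $m=n-1\ge1$ hidden layers. We take
$$d_{\rm out}=N,\qquad d_{\rm hidden}=H=\lfloor\gamma N\rfloor\ \ (\gamma\ge1),\qquad d_{\rm in}=O(N).$$
Writing $\Sigma=\Sigma_{xx}$ and dropping a constant, the loss of [1] is
$$\mathcal L=\operatorname{tr}[\boldsymbol W\Sigma\boldsymbol W^T]-2\operatorname{tr}[\Sigma_{xy}\boldsymbol W]+\beta\sum_{i=1}^n\|W^{(i)}\|_F^2 .$$
The Gibbs measure is $Z_N^{-1}e^{-N\mathcal L/2T}\prod\sqrt N\,dw$, where the product runs over all weights. It is the stationary law of gradient flow with added white noise. In this scaling, thermal fluctuations of the weight matrices have operator norm of order one.

The eigenvalues $\kappa_k\ge0$ of $\Sigma$ are uniformly bounded, and $\frac1N\sum_k\delta_{\kappa_k}$ converges to a finite measure $\nu$. Inputs are *white* if $\Sigma=1$.

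**Finitely many features (F).** There are fixed $\eta_1\ge\dots\ge\eta_r>0$, orthonormal families $\vec l_j$ and $\vec r_j$, and a probability measure $\pi\ne\delta_0$ such that, for all continuous $h$,
$$\Sigma_{yx}=\sum_{j=1}^r\eta_j\,\vec l_j\vec r_j^{\,T}\,\Sigma,\qquad \vec r_i^{\,T}h(\Sigma)\vec r_j\to\delta_{ij}\int h\,d\pi .$$
For white inputs the limit holds with $\pi=\delta_1$. If $\nu$ charges $(0,\infty)$, it also holds almost surely when the $\vec r_j$ form a uniformly random frame independent of $\Sigma$. This includes non-aligned covariances, such as those of proportionally many Gaussian samples with noise-free labels.

**Integrating out the first layer.** Put
$$\epsilon=T^m/\beta^n,\qquad S=(\beta/T)^m\,(W^{(n)}\cdots W^{(2)})(W^{(n)}\cdots W^{(2)})^T .$$
Let $\mathbb P$ be the law of $S$ under the regularizer alone. Under $\mathbb P$, $S$ is the Gram matrix of a product of $m$ matrices with independent $\mathcal N(0,1/N)$ entries. Let $\vec b_k$ be the columns of $\Sigma_{yx}$ in an eigenbasis of $\Sigma$. The integral over $W^{(1)}$ is Gaussian, and it multiplies $\mathbb P$ by
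$$\exp\Big(-\frac N2\operatorname{tr}V_N(S)+\frac N{2T}\sum_k\vec b_k^{\,T}\frac{\epsilon S}{1+\epsilon\kappa_kS}\vec b_k\Big),\qquad V_N(x)=\frac1N\sum_k\log(1+\epsilon\kappa_kx).\tag{1}$$

### B. Outline

Section II describes the network without a signal. Section III adds finitely many features, and Section IV extensively many. All proofs are in the appendices. A large deviation principle (LDP) with speed $a_N$ and rate $I$ means that probabilities behave as $e^{-a_NI}$. We write $\mu_S$ for the spectral law of $S$ and $d$ for the Lévy distance.

## II. The Thermal Bulk in the Absence of a Signal

Let $\mathbb P^V$ be the Gibbs law of $S$ for $\Sigma_{yx}=0$. Define
$$V(x)=\int\log(1+\epsilon\kappa x)\,d\nu(\kappa),\qquad Q(x)=mx^{1/m}-(\gamma-1)\log x+V(x),$$
$$\mathsf K(x,y)=\log|x-y|+\log|x^{1/m}-y^{1/m}|,\qquad \mathcal E_V(\mu)=\int Q\,d\mu-\frac12\iint\mathsf K\,d\mu\,d\mu .$$

**Proposition 1.** *The functional $\mathcal E_V$ has a unique minimizer $\mu$ among probability measures on $[0,\infty)$, and its support is an interval $[x_-,x_+]$. For a constant $\ell$, the function*
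$$D(x)=Q(x)-\int\mathsf K(x,y)\,d\mu(y)-\ell$$
*vanishes on $(x_-,x_+]$ and increases strictly and continuously to infinity on $[x_+,\infty)$. Moreover:*

*(a) For each $\delta>0$ there is $c>0$ with $\mathbb P^V(d(\mu_S,\mu)>\delta)\le e^{-cN^2}$ for large $N$.*

*(b) Under $\mathbb P^V$, the $r$ largest eigenvalues of $S$ obey an LDP with speed $N/2$. The rate is $\sum_jD(x_j)$ on $\{x_1\ge\dots\ge x_r\ge x_+\}$ and infinite elsewhere.*

Thus $D(x)$ is the cost of pulling one mode out of the bulk.

## III. The Cascade at Positive Temperature

### A. An Exact Landau Function

Let
$$f_0(\xi)=\int\frac{\kappa^2\xi}{1+\kappa\xi}\,d\pi(\kappa),\qquad f(x)=f_0(\epsilon x).$$
For $x\ge x_+$ define
$$J(\theta,x)=\min_{w\ge f(x)}\Big[\theta w-\int\log(w-f(y))\,d\mu(y)\Big]-\log\theta-1,\tag{2}$$
$$L_T(x;\eta)=T\big[D(x)-J(\eta^2/T,x)\big],\qquad \Phi(\eta)=\min_{x\ge x_+}L_T(x;\eta).$$
The order parameters are the overlaps $M_j=\vec l_j^{\,T}\boldsymbol W\Sigma\vec r_j$. With each minimizer $x$ of $L_T$ we associate the overlap $M=\eta w-T/\eta$, where $w$ attains (2) at $\theta=\eta^2/T$.

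**Theorem 1.** *Assume (F), let $\beta,T>0$, and let $Z_N^0$ be the partition function for $\Sigma_{yx}=0$. Then*
$$-\frac{2T}N\log\frac{Z_N}{Z_N^0}\longrightarrow\sum_{j=1}^r\Phi(\eta_j).$$
*The $r$ largest eigenvalues of $S$ obey an LDP with speed $N/2T$ and rate $\sum_j[L_T(x_j;\eta_j)-\Phi(\eta_j)]$ on the set in Proposition 1(b).*

*The one-sided derivatives of $-\Phi/2$ are the extreme values of $M$ over the minimizers of $L_T$. If they agree at $\eta_j$, then $M_j$ converges in probability to their common value.*

### B. Survival of the First Order Transitions

For $n\ge3$ define the zero-temperature threshold $\beta_*=\beta_*(\eta)$ by
$$m\beta_*^{n/m}=\eta^2\max_{\xi>0}\xi^{-1/m}f_0(\xi).$$
For white inputs this is the level crossing of [1].

**Theorem 2.** *Assume (F) and $n\ge3$, and fix $\eta>0$. There are $c,C,T_0>0$ such that the following holds for $T<T_0$ and $\beta\in[\beta_*/2,2\beta_*]$.*

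*Every minimizer of $L_T$ is either unlearned ($M\le CT^m$) or learned ($M\ge c$). All minimizers are learned if $\beta\le\beta_*$, and all are unlearned if $\beta\ge\beta_*+CT\log(1/T)$.*

*For white inputs, the change takes place within distance $CT$ of*
$$\beta_*+\frac{(n-1)\gamma}{n\sigma_*^2}\,T\log\frac1T,\qquad \sigma_*^n=\frac{n-2}{n-1}\,\eta .\tag{3}$$

The overlap therefore jumps. Features with distinct strengths jump at distinct values of $\beta$, in the same order as at $T=0$.

### C. The Phase Diagram in Closed Form

Let $s>0$ be the solution of
$$\beta s+ns^n=T .$$
Put $g=\beta/s^{n-1}$ and
$$P(q)=\frac{g+1+q+\dots+q^{n-1}}{g+n},\qquad \Theta_g(q)=(g+n)\,\frac{q-1}{q^{n-1}}\,P(q)^2 .$$

**Theorem 3.** *Assume (F), $\Sigma=1$ and $d_{\rm in}=d_{\rm hidden}=d_{\rm out}$.*

*(a) The free energy of a feature is*
$$\Phi=-T\max_{q\ge1}\int_1^q\log\frac{\eta^2}{T\Theta_g(u)}\;d\big(uP(u)\big).\tag{4}$$
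*In terms of $\sigma^2=s(q-1)$, every maximizer solves the equation of state*
$$\eta\,\sigma\,(\sigma^2+s)^{(n-1)/2}=\beta\sigma^2+(\sigma^2+s)^n-s^n.\tag{5}$$
*Where the maximizer is unique, $\partial_\beta\Phi=n\sigma^2$ and $M=(T/\eta)(qP(q)-1)$.*

*(b) If $n=2$, then $\Phi$ is real-analytic for all $\beta,T,\eta>0$.*

*(c) If $n\ge3$, let $g_c$ be the minimum, attained at a unique $q_c$, of*
$$\frac{nq^n-(q+\dots+q^{n-1})+n-1}{(n-2)q-(n-1)}\qquad\text{over }q>\frac{n-1}{n-2}.$$
*Set*
$$T_c=\frac{\eta^2}{\Theta_{g_c}(q_c)},\qquad \beta_c=g_c\Big(\frac{T_c}{g_c+n}\Big)^{(n-1)/n}.$$

- *For $T>T_c$, $\Phi$ is analytic in $\beta>0$.*
- *For $0<T<T_c$, it is analytic except at exactly one $\beta$, where $\sigma$ and $M$ jump. The jump is of order $(T_c-T)^{1/2}$ near $T_c$.*
- *At $T=T_c$, the only singularity is at $\beta_c$, where $|\sigma(\beta)-\sigma(\beta_c)|\asymp|\beta-\beta_c|^{1/3}$.*

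At $s=0$, Eq. (5) is the stationarity condition $\eta\sigma^n=\beta\sigma^2+\sigma^{2n}$ of [1]. Temperature enters it only through the single number $s$.

**Example.** For two hidden layers, $q_c=(19+\sqrt{265})/12$. The first-order line runs from $(\beta,T)=(2^{-4/3}\eta^{4/3},0)$ to
$$(\beta_c,T_c)\approx(0.526\,\eta^{4/3},\ 0.0472\,\eta^2).$$
Since $T_c\propto\eta^2$, heating removes the jumps one at a time, weakest feature first.

## IV. Extensively Many Features

We now let the rank of $\Sigma_{yx}$ be of order $N$, and consider
$$\mathcal F_N=-\frac{2T}{N^2}\log Z_N,\qquad \mathcal N=\frac1N\sum_i\|W^{(i)}\|_F^2 .$$
The mean of $\mathcal N$ is $\partial_\beta\mathcal F_N$. For $\Sigma=1$, $\Sigma_{yx}=\eta 1$ and $n\ge3$, all features are learned together at $T=0$, and $\mathcal N$ jumps by $n\sigma_*^2$. One might expect this jump to be the most robust of all. In fact it disappears at every positive temperature.

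**Theorem 4.**

*(a) Let $n\ge2$, $\Sigma=1$ and $d_{\rm in}/N\to\alpha$. Suppose $\Sigma_{yx}$ has bounded norm and the spectral law of $\Sigma_{yx}\Sigma_{xy}$ converges. Then $\mathcal F_N$ converges to a $C^1$ function of $(\beta,T)\in(0,\infty)^2$. Both $\mathcal N$ and $\mathcal L/N$ converge in probability to continuous functions of $(\beta,T)$.*

*(b) Let $n\ge3$ and $H=N$. There are non-aligned data with $d_{\rm in}=pN$ for a fixed $p$, and with $\Sigma,\Sigma^{-1},\Sigma_{yx}$ of bounded norm, together with numbers $\beta_-<\beta_+$, $\mathcal N_-<\mathcal N_+$ and $T_0>0$, for which the following holds. For $T<T_0$, large $N$ and each $\beta\in[\beta_-,\beta_+]$, with probability at least $1-e^{-N^2}$:*

- *$\mathcal N\notin[\mathcal N_-,\mathcal N_+]$;*
- *$\mathcal N>\mathcal N_+$ if $\beta=\beta_-$, and $\mathcal N<\mathcal N_-$ if $\beta=\beta_+$.*

*Consequently, every subsequential limit of $\mathcal F_N$ has a kink in $[\beta_-,\beta_+]$.*

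## V. Discussion

**Connection to the Hessian.** According to [1], learning one more feature creates about $(n-1)H$ flat directions. Replacing a massive direction by a flat one lowers the free energy by about $(T/N)\log(1/T)$. This count reproduces the shift (3): weak noise favours the learned phase.

**The role of alignment.** With white inputs, a collective jump can be made one feature at a time, and Theorem 4(a) says that no extensive coexistence remains. In Theorem 4(b), the two phases are tied to two matrices with no approximately common invariant subspace of intermediate dimension. Mixing the phases then costs extensive loss, much as an interface does.

**Limitations.** The closed form and the statement on one hidden layer are proved only for square networks with white inputs. Condition (F) excludes features that see different input spectra. Theorem 4(a) does not rule out singularities of higher order, and Theorem 4(b) concerns constructed data.

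## VI. Summary & Outlook

The cascade of [1] can consist of true thermodynamic transitions. Under (F), its first-order transitions are stable against weak noise. In the square white model, each ends at an explicit critical point, while the second-order transitions are rounded immediately. At extensive rank, white inputs never give a first-order transition, although non-aligned data can. Whether typical non-aligned data do so remains open, as does the effect of minibatch noise.

## Appendix A: The Bulk

We use the theorem of Guionnet and Zeitouni [13]. If uniformly bounded real diagonal matrices $A_N,B_N$ have limiting spectral laws $\mu_A,\mu_B$, then
$$\frac2{bN^2}\log\int e^{\frac{bN}2\operatorname{tr}[A_NUB_NU^*]}\,dU\to\mathcal H(\mu_A,\mu_B).\tag{A1}$$
The limit is the same for the orthogonal group ($b=1$) and the unitary group ($b=2$). The left side is Lipschitz in the Wasserstein distance, so the convergence is uniform and $\mathcal H$ is continuous. Below, $\Delta$ is the absolute Vandermonde determinant.

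### 1. The Untilted Product

**Lemma A.** *Under $\mathbb P$, $\mu_S$ obeys an LDP with speed $N^2/2$ and good rate $\mathcal E_0-\min\mathcal E_0$.*

*Proof.* Multiplying one layer at a time, starting from the output, gives a Markov chain $S_0=1,S_1,\dots,S_m=S$. Given $S_{k-1}$, the matrix $S_k$ is Wishart with $H$ degrees of freedom and scale $S_{k-1}/N$. We compare this real chain ($b=1$) with the complex chain ($b=2$) whose $k$th step has $H+(k-1)/m$ degrees of freedom.

*The complex chain.* By the Harish-Chandra–Itzykson–Zuber (HCIZ) and Andréief formulas, the eigenvalue density of $S_m$ is proportional to $\Delta(x)\,|\det[w_j(x_i)]|$. For $0\le j<N$, the Mellin transform of $w_j$ is a polynomial of degree $j$ times
$$N^{-mz}\prod_{k=0}^{m-1}\Gamma(z+H-N+k/m).$$
By Gauss's multiplication formula, $w_j$ is $x^{H-N}e^{-Nmx^{1/m}}$ times a polynomial of degree $j$ in $x^{1/m}$ (cf. [16]). The density is therefore proportional to
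$$\Delta(x)\,\Delta(x^{1/m})\prod_ix_i^{H-N}e^{-Nmx_i^{1/m}} .$$
This biorthogonal Laguerre ensemble obeys an LDP with speed $N^2$ and good rate $\mathcal E_0-\min\mathcal E_0$ [15, Theorem 2.1 and Example 2.5, in the variable $x^{1/m}$].

*Bounded spectra.* Let $\Omega_R$ be the event that every $S_k$ has spectrum in $[1/R,R]$. By (A1), on $\Omega_R$ the joint density of all $mN$ eigenvalues is proportional to
$$\prod_k\Delta(\lambda^{(k)})^b\,\exp\Big(\frac{bN^2}2\big[\Psi(\mu_{S_1},\dots,\mu_{S_m})+o(1)\big]\Big),$$
where $\Psi$ is continuous and independent of $b$. The log-gas LDP [18] shows that the two chains, conditioned on $\Omega_R$, obey LDPs with speed $bN^2/2$ and the same rate.

*Removing the cutoff.* Write $\mathcal B^\delta$ for the $\delta$-neighbourhood of a set $\mathcal B$ of measures. We claim that for $\delta,L>0$ there is $R$ such that, for both chains, all Borel $\mathcal B$ and large $N$,
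$$\mathbb P(\mu_S\in\mathcal B)\le e^{\delta N^2}\,\mathbb P(\mu_S\in\mathcal B^\delta,\Omega_R)+e^{-LN^2}.\tag{A2}$$

In law, $S_k$ is the Gram matrix of $X_k\cdots X_1$. Here $X_k=U_kD_kU_k'$, with independent Haar matrices $U_k,U_k'$ and ordered singular values $D_k$. The empirical laws of the $D_k$ obey an LDP with a good rate [18]. Outside an event of probability $e^{-LN^2}$, they lie in finitely many small neighbourhoods $O$ of points of finite rate.

For small $O$, the diagonals of any two $D,D'\in O$ are bounded and close outside a small fraction of indices. For the same Haar matrices, the two products then differ by a matrix of small rank plus one of small norm. So their spectral laws are $\delta$-close.

The lower bound in the log-gas LDP is realized by spectra in compact subsets of $(0,\infty)$. Hence, for small $O$ and large $R$, there is $O'\subset O$ that implies $\Omega_R$ and satisfies $\mathbb P(O)\le e^{\delta N^2/2}\,\mathbb P(O')$. Therefore
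$$\mathbb P(\mu_S\in\mathcal B,O)\le\mathbb P(O)\inf_{D'\in O'}\mathbb P(\mu_S\in\mathcal B^\delta\mid D')\le e^{\delta N^2/2}\,\mathbb P(\mu_S\in\mathcal B^\delta,\Omega_R).$$
Summing over $O$ proves (A2).

Taking $\mathcal B$ to be the whole space gives $\mathbb P(\Omega_R)\ge\frac12e^{-\delta N^2}$. Combine this with (A2) and the conditioned LDPs. For $(b,b')=(1,2)$ or $(2,1)$ and every $\delta>0$, we obtain
$$\limsup\frac2{bN^2}\log\mathbb P_b(\mathcal B)\le\liminf\frac2{b'N^2}\log\mathbb P_{b'}(\mathcal B^\delta).$$
This transfers the LDP to the real chain. ∎

### 2. The Tilt and the Equilibrium Measure

For any product $G=G_1\cdots G_m$, Hölder's inequality for Schatten norms and the arithmetic-geometric mean inequality give
$$m\operatorname{tr}(GG^T)^{1/m}\le\sum_k\|G_k\|_F^2,\tag{A3}$$
with equality for a balanced factorization. Thus $\int x^{1/m}d\mu_S$ is exponentially tight at speed $N^2$. On its sublevel sets, $\int V_N\,d\mu_S$ converges uniformly to a continuous functional. Since $V_N\ge0$, Varadhan's lemma gives an LDP under $\mathbb P^V$ with good rate $\mathcal E_V-\min\mathcal E_V$. The logarithmic energy is strictly convex, so the minimizer is unique. This proves Proposition 1(a).

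The Euler–Lagrange conditions provide $\ell$ such that $D\ge0$ Lebesgue-almost everywhere and $D=0$ $\mu$-almost everywhere. On $(0,\infty)$, the function $D$ is lower semicontinuous and equals the limit of its local averages. Hence $D\ge0$ everywhere there, and $D=0$ on the support. The support is bounded because $D\to\infty$.

Off the support, $t\mapsto D(e^t)$ is strictly convex, and it is continuous up to the endpoints by monotone convergence. In a gap it would be negative, so there is no gap. Beyond $x_+$ it must increase strictly. This proves the assertions about $\mu$ and $D$.

## Appendix B: Large Deviations of the Outliers

We prove Proposition 1(b). The idea is that one eigenvalue feels an analytic potential from the hidden layers. Equilibrium determines this potential inside the bulk, and analyticity then determines it outside.

Fix a compact interval $B_0=[x_0,x_0']$ in the interior of the support of $\mu$, and put
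$$u(x)=\int\log|x-y|\,d\mu(y),\qquad e(x)=\int\log\frac{x-y}{x^{1/m}-y^{1/m}}\,d\mu(y).$$
The function $e$ is real-analytic on $(0,\infty)$, and
$$D=Q+e-2u-\ell .\tag{B1}$$
In particular, $u$ is continuous on $[x_0,\infty)$.

### 1. Removing One Eigenvector

Let $v$ be a unit eigenvector of $S_m$ with eigenvalue $\lambda_j$. The *cavity* $\tilde{\boldsymbol S}^{(j)}$ consists of the Schur complements
$$\tilde S_k=S_k-\frac{S_kvv^TS_k}{v^TS_kv}$$
acting on $v^\perp$. The eigenvalues $\tilde\lambda_i$ of $\tilde S_m$ are the remaining eigenvalues of $S_m$. For a chain or a cavity, and $t\in\mathbb R^m$, define
$$\Lambda_{\boldsymbol S}(t)=\frac1N\log\frac{\det\sum_{k=1}^me^{-t_k}S_{k-1}}{\det\sum_{k=1}^mS_{k-1}} .$$

We claim that there is a positive measure $\mathbb Q$ on cavities such that, for all intervals $B$ and all conjugation-invariant $\phi\ge0$,
$$\mathbb E^V\sum_j1_B(\lambda_j)\,\phi(\tilde{\boldsymbol S}^{(j)})=\int\phi\;\omega(B)\,d\mathbb Q .\tag{B2}$$
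Here, with $t_0=0$ and $x=e^{t_m}$,
$$\omega(B)=\int_{x\in B}x^{H/2-N+1}\prod_i\frac{|x-\tilde\lambda_i|}{1+\tilde\lambda_i}\exp\Big(-\frac N2\Big[\sum_{k=1}^me^{t_k-t_{k-1}}+\Lambda_{\tilde{\boldsymbol S}}(t)+V_N(x)\Big]\Big)dt .$$

To prove this, rotate $v$ to the first basis vector. By Weyl's integration formula, the sum over $j$ is replaced by a constant times $|\det(x-\tilde S_m)|$ times a delta function of the off-diagonal part of the first column of $S_m$.

Realize $S_k$ as the Gram matrix of $X_k\cdots X_1$, now with triangular Bartlett factors
$$X_k=\begin{pmatrix}a_k&y_k^T\\0&\tilde X_k\end{pmatrix},\qquad Na_k^2\sim\chi^2_H,\qquad y_k\sim\mathcal N(0,1/N),$$
whose blocks are independent. Then $\tilde S_k$ is the Gram matrix of $\tilde X_k\cdots\tilde X_1$. Set $e^{t_k}=(a_1\cdots a_k)^2$. The vector $t$ has density proportional to
$$x^{H/2}\exp\Big(-\frac N2\sum_ke^{t_k-t_{k-1}}\Big).$$
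Given $t$ and the cavity, the off-diagonal column is centred Gaussian with covariance $N^{-1}x^2\sum_ke^{-t_k}\tilde S_{k-1}$. Its density at zero is proportional to
$$x^{1-N}\det\Big(\sum_ke^{-t_k}\tilde S_{k-1}\Big)^{-1/2}.$$
Absorbing into $\mathbb Q$ all factors that depend only on the cavity gives (B2).

### 2. The Effective Potential

The functions $\Lambda_{\boldsymbol S}$ have three properties. Here $\|t\|$ is the maximum norm.

- They vanish at $0$ and are $1$-Lipschitz. They are convex, because by Cauchy–Binet the determinant is a polynomial in the $e^{-t_k}$ with nonnegative coefficients.
- They extend holomorphically to $|\operatorname{Im}t_k|<\pi/3$, with local bounds independent of $N$ and $\boldsymbol S$. Indeed, the generalized eigenvalues of the two matrices have real part at least $\frac12e^{-\|t\|}$ and modulus at most $e^{\|t\|}$.
- Passing to a cavity changes them by at most $2m\|t\|/N$. This follows by interlacing, since $S_k$ and $\tilde S_k$ agree as forms on the orthogonal complement of $S_0v,\dots,S_{m-1}v$.

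Let $\mathcal C$ be the closure of all these functions in the metric
$$d_*(\Lambda,\Lambda')=\sup_t\frac{|\Lambda(t)-\Lambda'(t)|}{1+\|t\|^2}.$$
It is compact, and by Montel's theorem its elements are convex and real-analytic. Passing to a cavity moves $\Lambda$ by at most $m/N$. For $\Lambda\in\mathcal C$ define
$$U_\Lambda(x)=V(x)+(2-\gamma)\log x+\min_{t:\,t_m=\log x}\Big[\sum_ke^{t_k-t_{k-1}}+\Lambda(t)\Big].$$
The bracket is coercive in the free variables and has a positive definite Hessian. By the implicit function theorem, $U_\Lambda$ is real-analytic on $(0,\infty)$.

Consider a sequence of cavities with $\Lambda_{\tilde{\boldsymbol S}}\to\Lambda$ and $\mu_{\tilde S_m}\to\mu$. For every nondegenerate interval $B\subset[x_0,\infty)$, Laplace's method gives
$$\frac2N\log\frac{\omega(B)}{\omega(B_0)}\to\inf_{B_0}(U_\Lambda-2u)-\inf_B(U_\Lambda-2u).\tag{B3}$$
To justify this, note that $\log(|x-\lambda|/(1+\lambda))$ is upper semicontinuous and at most $\log(1+x)$. This gives the upper bound on compact sets. For the lower bound, apply Jensen's inequality on a small cube in $t$; the average of this logarithm over the cube is bounded and continuous in $\lambda$. The tails are negligible, since on $\{x\ge x_0\}$ the sum $\sum_ke^{t_k-t_{k-1}}$ grows exponentially in $\|t\|$, while the other terms grow at most linearly.

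### 3. Equilibrium Fixes the Potential

Call $\Lambda$ *admissible* if $U_\Lambda-2u$ is constant on $B_0$. By (B1), $U_\Lambda-Q-e$ is then constant on $B_0$. By analyticity it is constant on $(0,\infty)$. Hence
$$U_\Lambda-2u=D+\text{const}\qquad\text{for admissible }\Lambda.\tag{B4}$$

Suppose $\Lambda_0$ is not admissible. By (B3), there are an interval $B'\subset B_0$ and $\delta,\rho>0$ such that
$$\omega(B')\le e^{-\delta N}\omega(B_0)$$
whenever $N$ is large, $d_*(\Lambda_{\tilde{\boldsymbol S}},\Lambda_0)<3\rho$ and $d(\mu_{\tilde S_m},\mu)<3\rho$. Shrink $\rho$ so that $d(\mu_S,\mu)<\rho$ forces an eigenvalue into $B'$.

Let $p(a)=\mathbb P^V(d_*(\Lambda_{\boldsymbol S},\Lambda_0)<a)$. For $a\le2\rho$, let $\phi$ be the indicator that $d_*(\Lambda_{\tilde{\boldsymbol S}},\Lambda_0)<a+m/N$ and $d(\mu_{\tilde S_m},\mu)<2\rho$. Use Proposition 1(a), and apply (B2) to both $B'$ and $B_0$:
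$$p(a)\le e^{-cN^2}+\mathbb E^V\sum_j1_{B'}(\lambda_j)\,\phi\le e^{-cN^2}+Ne^{-\delta N}\,p(a+2m/N).$$
Iterating $\lfloor\rho N/2m\rfloor$ times gives $p(\rho)\le e^{-c'N^2}$. By compactness, $\Lambda_{\boldsymbol S}$ lies in any given neighbourhood of the admissible set, outside an event of probability $e^{-cN^2}$.

Fix $x\ge x_0$ and $\delta>0$. By (B3), (B4) and compactness, outside such an event every cavity of the chain satisfies
$$\Big|\frac2N\log\frac{\omega((x,\infty))}{\omega(B_0)}+D(x)\Big|\le\delta .\tag{B5}$$

### 4. Several Outliers

Fix $x_1\ge\dots\ge x_r\ge x_0$. Let $A_i$ count the tuples of distinct indices $(j_1,\dots,j_i)$ with $\lambda_{j_a}>x_a$ for $a\le i$, and let $A_0=1$. Define $A_i'$ in the same way, with the last condition replaced by $\lambda_{j_i}\in B_0$.

Apply (B2) with $\phi$ equal to $A_{i-1}$ of the cavity times the indicator of (B5) at $x=x_i$. This gives
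$$\mathbb E^VA_i=e^{-\frac N2D(x_i)+O(\delta N)}\,\mathbb E^VA_i'+O(e^{-cN^2}).$$
If $B_0$ contains at least $r$ eigenvalues, then $A_{i-1}\le A_i'\le NA_{i-1}$. The probability that it does not is at most $e^{-cN^2}$. Since $A_r\le N^r$, induction on $i$ yields
$$\mathbb P^V(\lambda_i>x_i\text{ for all }i\le r)=\exp\Big(-\frac N2\sum_iD(x_i)+o(N)\Big).$$

This gives exponential tightness and the local upper bounds. It also gives the local lower bounds: raising one threshold past $x_+$ strictly increases the exponent, so the events on which some $\lambda_i$ overshoots can be subtracted. Finally, Proposition 1(a) excludes $\lambda_r<x_+-\delta$ at speed $N^2$. ∎

## Appendix C: Finitely Many Features

### 1. Proof of Theorem 1

Under (F), the signal term in (1) equals
$$\frac N2\Big[\sum_j\theta_j\,\vec l_j^{\,T}f(S)\vec l_j+o(1)\Big],\qquad \theta_j=\eta_j^2/T,$$
uniformly in $S$. This holds because $\kappa^2\xi/(1+\kappa\xi)$ is uniformly continuous for $\xi\in[0,\infty]$ and bounded $\kappa$. Since $\mathbb P^V$ is invariant under conjugation, we may average over the frame $(\vec l_j)$.

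The function $f$ is bounded and strictly increasing. Suppose $\mu_S\to\mu$ and the top eigenvalues of $S$ converge to $x_1\ge\dots\ge x_r\ge x_+$. Guionnet and Husson [12, Proposition 1] prove that the frame average is then
$$\exp\Big(\frac N2\sum_jJ(\theta_j,x_j)+o(N)\Big).$$
The case $x_j=x_+$ follows by Lipschitz continuity in the matrix. Proposition 1 and Varadhan's lemma now give the LDP, with free energy equal to the minimum of $\sum_jL_T(x_j;\eta_j)$ over ordered $x$.

Let $G_f(w)=\int(w-f(y))^{-1}d\mu(y)$. Then
$$\partial_xJ=f'(x)\big(\theta-G_f(f(x))\big)_+\tag{C1}$$
is nondecreasing in $\theta$. So the individual minimizers can be chosen in decreasing order, and the ordering constraint can be dropped.

Finally, $\partial_\eta L_T=-2(\eta w-T/\eta)$, and the envelope theorem gives the one-sided derivatives of $\Phi$. The loss depends on $\eta_j$ only through $-2\eta_jM_j$. The Chernoff bound therefore gives concentration of $M_j$ wherever $\Phi$ is differentiable. ∎

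### 2. Proof of Theorem 2

All constants are uniform in $\beta\in[\beta_*/2,2\beta_*]$ and small $T$, so we may assume $\epsilon\le1$. We use
$$\mathsf K(x,y)\le C+2\log(1+x)+2\log(1+y).$$
Comparison with a fixed trial measure gives $\mathcal E_V(\mu)\le C$, and hence $\int y^{1/m}d\mu\le C$. The identities
$$\ell=2\mathcal E_V(\mu)-\int Q\,d\mu=\min_x\Big(Q(x)-\int\mathsf K(x,y)\,d\mu(y)\Big)$$
give $|\ell|\le C$. Therefore $D(x)\ge\frac12x^{1/m}-C$ and $x_+\le C$. For $x$ above a constant,
$$D(x)=mx^{1/m}-(\gamma+1/m)\log x+V(x)+O(1).\tag{C2}$$
From (2) we also have $0\le J\le\theta f(x)$ and $w-1/\theta\le f(x)$.

Put $\xi=\epsilon x$, so that $Tx^{1/m}=\beta^{n/m}\xi^{1/m}$. Since $m\ge2$, we can choose $\xi_0>0$ with $\eta^2f_0(\xi)\le\frac14\beta^{n/m}\xi^{1/m}$ for $\xi\le\xi_0$.

*The region $\xi\le\xi_0$.* Here $L_T\ge\frac14Tx^{1/m}-CT$, whereas $L_T(x_+)\le0$. The minimum over this region is thus $O(T)$. Any global minimizer in it has $x\le C$, and so $M\le C\epsilon$.

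*The region $\xi\ge\xi_0$.* Here $f(x)-f(x_+)$ is bounded below, so $w=f(x)$ for small $T$. Hence $M\ge c$ and $J=\theta f_0(\xi)-\log\theta+O(1)$. With (C2),
$$L_T=L_0(\xi)-\gamma mT\log\frac1T+O\big(T\log(2+\xi)\big),\qquad L_0(\xi)=m\beta^{n/m}\xi^{1/m}-\eta^2f_0(\xi).$$

Let $\ell_0(\beta)=\min_{\xi\ge\xi_0}L_0$. The difference between the minima over the two regions is
$$\ell_0(\beta)-\gamma mT\log(1/T)+O(T).$$
We have $\ell_0(\beta_*)=0$ and $\partial_\beta L_0=n(\beta\xi)^{1/m}\ge c$. This proves the general statement.

For white inputs, the minimizer at $\beta_*$ is $\xi=m-1$ and is nondegenerate. Hence
$$\ell_0(\beta)=n\sigma_*^2(\beta-\beta_*)+O\big((\beta-\beta_*)^2\big),$$
which gives (3). ∎

## Appendix D: The Square Network with White Inputs

### 1. The Equilibrium Measure

Here $\gamma=1$, $V(x)=\log(1+\epsilon x)$ and $f(x)=\epsilon x/(1+\epsilon x)$. The definition of $s$ gives $\epsilon=(g+n)^m/g^n$. Set $p=1/(1+g)$ and $\rho=1/(1+mp)$. Following the uniformization of Claeys and Romano [17], define
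$$z(\tau)=\rho^m\frac{(1+\tau)^n}\tau,\qquad \zeta(\tau)=\rho(1+\tau)\Big(1+\frac1\tau\Big)^{1/m},$$
$$Y(\tau)=\rho\,\frac{\tau(1+\tau)}{\tau+p}=\rho\Big[\tau+1-p-\frac{p(1-p)}{\tau+p}\Big].$$

The closed curve
$$\Gamma:\quad\tau=\frac{\sin\varphi}{\sin m\varphi}\,e^{in\varphi},\qquad|\varphi|\le\pi/n,$$
passes through $-1$ and $1/m$. On each half of $\Gamma$, the value $z=\zeta^m$ runs monotonically over $[0,x_+]$, where $x_+=\rho^mn^n/m^m$. By the argument principle:

- $z$ maps the interior of $\Gamma$ conformally onto the complement of $[0,x_+]$, exchanging the half-planes;
- $\zeta$ maps the exterior conformally onto the complement of $[0,x_+^{1/m}]$, preserving the half-planes.

Using the inverse maps $\tau_{\rm in}$ and $\tau_{\rm out}$, define
$$zG(z)=f(z)+Y(\tau_{\rm in}),\qquad \tfrac1m\zeta\tilde G(\zeta)=\zeta-Y(\tau_{\rm out}).$$
We have $z(-p)=-1/\epsilon$. At $\tau=-p$, the residue of $f(z(\tau))$ is $\rho p(1-p)$, which cancels that of $Y$. Thus $G$ and $\tilde G$ are analytic off their segments and have integrable singularities at $0$. Expansion at infinity gives $zG\to1$ and $\zeta\tilde G\to m\rho(1/m+p)=1$.

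The function $Y$ preserves the upper half-plane. Consequently $G$ is the Stieltjes transform of a probability measure with density $\operatorname{Im}Y(\tau)/(\pi x)$, where $\tau$ is the preimage of $x$ on the upper half of $\Gamma$. Likewise, $\tilde G$ is the Stieltjes transform of the image of this measure under $x\mapsto x^{1/m}$.

Since $xQ'(x)=x^{1/m}+f(x)$, this measure satisfies
$$xD'(x)=\operatorname{Re}\big[Y(\tau_{\rm out})-Y(\tau_{\rm in})\big].\tag{D1}$$
On the support the two preimages are conjugate, so (D1) vanishes. For $x>x_+$ it is positive, because $\tau_{\rm out}>\tau_{\rm in}>0$ and $Y$ increases there. The Euler–Lagrange conditions hold, and by convexity this measure is $\mu$.

### 2. The Equation of State

For real $\tau>-p$, set
$$w=f(z(\tau)),\qquad \Theta=\frac{(1+\epsilon z)^2}{\epsilon z}\,Y(\tau).$$
Because $f$ is a Möbius map,
$$G_f(f(z))=\frac{(1+\epsilon z)^2}{\epsilon z}\,\big(zG(z)-f(z)\big).$$
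Together with (D1), this describes two branches.

- For $\tau\le1/m$, the value $w$ decreases from $\infty$ to $f(x_+)$, and $\Theta=G_f(w)$. Here we put $x=x_+$.
- For $\tau>1/m$, the point $x=z(\tau)$ increases from $x_+$ to $\infty$, and $\Theta=G_f(f(x))+D'(x)/f'(x)$.

By (C1), every maximizer of $J(\theta,\cdot)-D$ corresponds to a point of this curve with $\Theta=\theta$. Conversely, at every such point $w$ attains (2).

Substitute $q=(1+\tau)/(1-p)$. Then
$$\epsilon z=\frac{q^n}{g(q-1)-1},\qquad \Theta=\Theta_g(q),\qquad \Theta w=qP(q).$$
Along the curve, $J-D$ tends to $0$ as $q\downarrow1$, and its differential is
$$(w-1/\Theta)\,d\Theta=(qP-1)\,d\log\Theta .$$
Integrating by parts, its value at a root of $\Theta_g(q)=\theta$ is
$$\Psi(q)=\int_1^q\log\frac{\theta}{\Theta_g(u)}\,d\big(uP(u)\big).$$
Since $\Theta_g(1)=0$ and $\Theta_g(\infty)=\infty$, the maximum of $\Psi$ is attained at such a root. This proves (4) and the formula for $M$. Using $T=s^n(g+n)$, the equation $\Theta_g(q)=\eta^2/T$ becomes (5).

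We have $\partial_gP=(1-P)/(g+n)$, and direct substitution gives the identity
$$u\,\partial_gP\;\partial_u\log\Theta_g-\partial_u(uP)\,\partial_g\log\Theta_g=-\frac{g+n^2}{(g+n)^2}.\tag{D2}$$
Hence, at a root,
$$\partial_{\log\theta}\Psi=qP-1,\qquad \partial_g\Psi=-\frac{(g+n^2)(q-1)}{(g+n)^2}.\tag{D3}$$
At fixed $T$, the map $\beta\mapsto g$ is an analytic increasing bijection of $(0,\infty)$, with
$$\partial_\beta g=\frac{ng(g+n)}{\beta(g+n^2)}.$$
Thus $\partial_\beta\Phi=ns(q-1)=n\sigma^2$, which completes (a).

### 3. The Phase Diagram

Let $R(q)=nq^n-(q+\dots+q^{n-1})+n-1$. It is positive on $[1,\infty)$, with $R''>0$, and
$$\partial_q\log\Theta_g=\frac{R(q)-g\,[(n-2)q-(n-1)]}{(g+n)\,q(q-1)P(q)}.\tag{D4}$$
For $n=2$ this is positive, and the implicit function theorem gives (b).

Let $n\ge3$. The numerator of (D4) is strictly convex in $q$. It has no zero for $g<g_c$, one double zero $q_c$ for $g=g_c$, and two simple zeros for $g>g_c$.

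In the last case, $\Theta_g$ increases, decreases and increases again. The local maxima of $\Psi$ lie on the two outer branches $q_-<q_+$. By (D3), the difference $\Psi(q_+)-\Psi(q_-)$ increases strictly with $\theta$. It is negative where $q_+$ appears and positive where $q_-$ disappears. So it vanishes at a unique $\theta^*(g)$, and
$$\frac{d\log\theta^*}{dg}=\frac{g+n^2}{(g+n)^2}\,\frac{q_+-q_-}{q_+P(q_+)-q_-P(q_-)}>0 .\tag{D5}$$

As $g\downarrow g_c$, we have $\theta^*\to\Theta_{g_c}(q_c)$. As $g\to\infty$, we have $\theta^*\to\infty$, because
$$\Theta_g(q)\ge\frac{g^{1+1/m}}{m(g+n)}\qquad\text{for }q\ge\frac m{m-1}.$$
Off the coexistence curve and its endpoint, the maximizer is unique and $\partial_q\Theta_g>0$, so $\Phi$ is analytic. A line of fixed $\theta=\eta^2/T$ crosses the curve exactly once if $T<T_c$, and misses it if $T>T_c$.

At the endpoint, (D2) gives $\partial_g\log\Theta_g>0$. Equation (D4) gives $\partial_q^3\log\Theta_g>0$ and $\partial_g\partial_q\log\Theta_g<0$, while the first two $q$-derivatives vanish. Taylor expansion gives
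$$|q-q_c|\asymp|g-g_c|^{1/3}\ \text{ at }T_c,\qquad q_+-q_-\asymp(g-g_c)^{1/2}.$$
By (D5), $g-g_c\asymp T_c-T$ along the coexistence curve. This proves (c). ∎

## Appendix E: Extensive Rank

### 1. Proof of Theorem 4(a)

Convexity of spherical integrals was used for uniqueness in matrix models by Guionnet [14]. We prove the two facts that we need directly. Write $\chi(\mu)=\iint\log|x-y|\,d\mu\,d\mu$, and let $\varrho$ be the limiting spectral law of $\Sigma_{yx}\Sigma_{xy}$.

*First, $\mu\mapsto\frac12\chi(\mu)+\mathcal H(\mu,\varrho)$ is midpoint concave on probability measures on $[0,1]$.*

Take increasing points $x_1,\dots,x_{2N}$ and $y_1,\dots,y_N$. All maximal minors $A_I$ of the matrix $A=[e^{Ny_ix_j}]$ are positive. Append the $N$ rows $(-1)^jA_{ij}$. Evaluating the resulting determinant by Laplace expansion and by row operations gives
$$\sum_{|I|=N}A_IA_{I^c}=2^NA_{\rm odd}A_{\rm even}.$$
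In particular, $A_IA_{I^c}\le2^NA_{\rm odd}A_{\rm even}$, a weak form of Skandera's inequality [19].

Let $y$ approximate $\varrho$. Let $x_I$ and $x_{I^c}$ approximate measures $\mu_0,\mu_1$ of finite energy, with $N^{-2}\log\Delta$ tending to $\frac12\chi(\mu_0)$ and $\frac12\chi(\mu_1)$. The odd and the even points both approximate $\bar\mu=(\mu_0+\mu_1)/2$, and for them $\limsup N^{-2}\log\Delta\le\frac12\chi(\bar\mu)$. By the HCIZ formula, $A_I$ is $\Delta(x_I)$ times the unitary spherical integral times a factor independent of $I$. Now (A1) proves the claim.

*Second, $t\mapsto\mathcal H(\mu,t\varrho)$ is convex and $C^1$ for $t>0$,* where $t\varrho$ denotes the dilation of $\varrho$.

Convexity is Hölder's inequality. By the Karlin–McGregor formula, $\det[e^{-N(x_i-ty_j)^2/2}]$ is a multiple of the Dirichlet heat kernel of the Weyl chamber. The chamber is convex, so this kernel is log-concave [22]. By the HCIZ formula,
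$$\mathcal H(\mu,t\varrho)+\frac12\log t-\frac{t^2}2\int y^2d\varrho$$
is therefore concave. A convex, semiconcave function is $C^1$. Convexity also shows that $\partial_t\mathcal H$ is jointly continuous in $(\mu,t)$.

*Conclusion.* Use the variable $\xi=\epsilon x$, and put $a=\beta^{n/m}/T$ and $t=1/T$. By (1), (A1) and Appendix A, $\mathcal F_N$ converges to $T\min\mathcal R_{a,t}$ plus an analytic function of $(\beta,T)$. Here
$$\mathcal R_{a,t}(\mu)=\int\big[am\xi^{1/m}-(\gamma-1)\log\xi+(\alpha-1)\log(1+\xi)\big]d\mu-\tfrac12\chi(\mu')-\big[\tfrac12\chi(\mu'')+\mathcal H(\mu'',t\varrho)\big],$$
and $\mu',\mu''$ are the images of $\mu$ under $\xi^{1/m}$ and $\xi/(1+\xi)$.

This functional has compact sublevel sets. It is strictly midpoint convex, because $-\chi(\mu')$ is strictly convex and the last bracket is midpoint concave. Its minimizer is therefore unique and depends continuously on $(a,t)$.

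Along the minimizers, $\int\xi^{1/m}d\mu$ is continuous as well. Indeed, the continuous minimum value is the sum of the two lower semicontinuous terms $\frac12am\int\xi^{1/m}d\mu$ and $\mathcal R_{a/2,t}$.

The function $\min\mathcal R_{a,t}$ is concave in $(a,t)$ and has the continuous supergradient $\big(m\int\xi^{1/m}d\mu,\,-\partial_t\mathcal H\big)$. Hence it is $C^1$. Chernoff bounds in $\beta$ and $1/T$ give the convergence of $\mathcal N$ and $\mathcal L/N$. ∎

### 2. Proof of Theorem 4(b)

**Two incompatible matrices.** Fix a small $\omega>0$. For large $N$ there are symmetric matrices $E_1,E_2$, with spectra in $[1,2]$ and $[4,5]$, such that
$$\|\Pi^\perp E_1\Pi\|_F^2+\|\Pi^\perp E_2\Pi\|_F^2\ge c_\omega N\tag{E1}$$
for all projections $\Pi$ of rank $k\in[\omega N,(1-\omega)N]$. This is a quantum expansion property (cf. [20]).

To see it, take independent GOE matrices, shifted and scaled to have the stated spectra with high probability. For fixed $\Pi$, the left side of (E1) is a constant times $N^{-1}\chi^2_{2k(N-k)}$. It is below $v^2N$ with probability at most $(C_\omega v^2)^{k(N-k)}$. The Grassmannian has a $cv$-net in operator norm of size $(C/v)^{k(N-k)}$ [21]. A union bound with small $v$ proves (E1).

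**A target landscape.** Let $\bar x=\min(x,6)$. Let $\varphi$ equal $1$ on $[0,2]$ and $0$ on $[4,\infty)$, and be linear in between. Define
$$\mathcal G(x)=\varphi(x)(\bar x-E_1)^2+(1-\varphi(x))(\bar x-E_2)^2+x^{1/m}-\bar x^{1/m}.$$
For a matrix $X\succeq0$ with eigenpairs $(x_i,v_i)$, put
$$G(X)=\frac1N\sum_iv_i^T\mathcal G(x_i)v_i,\qquad a(X)=\frac1N\operatorname{tr}X^{1/m}.$$
Then $G\ge0$, $G(E_i)=0$ and $a\le G+6^{1/m}$. Write $a_i=a(E_i)$ and $\omega_0=(4^{1/m}-2^{1/m})/10$.

Let $\Pi$ be the spectral projection of $X$ onto $[0,3]$, and let $\bar X=\min(X,6)$. Then
$$2NG(X)\ge\|(\bar X-E_1)\Pi\|_F^2+\|(\bar X-E_2)\Pi^\perp\|_F^2,$$
and the right side dominates the left side of (E1). If $G(X)$ is small, $\Pi$ thus has rank within $\omega N$ of $0$ or $N$. It follows that $\|\bar X-E_i\|_F^2\le(2G(X)+36\omega)N$ for some $i$. Choosing $\omega$ and then $c_0$ small, the Hoffman–Wielandt inequality gives
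$$G(X)\le c_0\quad\Longrightarrow\quad|a(X)-a_i|\le\omega_0\ \text{ for }i=1\text{ or }2.\tag{E2}$$

**Realizing the landscape by data.** Write
$$\mathcal G(x)=x^{1/m}+\sum_ig_i(x)B_i,\qquad B_i\in\{1,E_1,E_1^2,E_2,E_2^2\},\quad g_i\in C[0,\infty].$$
Let $f_\kappa(x)=x/(1+\kappa x)$ for $\kappa>0$. Since $f_\kappa f_{\kappa'}=(f_\kappa-f_{\kappa'})/(\kappa'-\kappa)$, the closed span of these functions and the constants is an algebra. By Stone–Weierstrass, each $g_i$ is uniformly approximated by a constant plus $\int h_i(\kappa)f_\kappa\,d\kappa$, with $h_i$ continuous and compactly supported in $(0,\infty)$.

Because $m\ge2$, we also have $x^{1/m}=c_m\int_0^\infty f_\kappa(x)\,\kappa^{-1/m}d\kappa$ with $c_m>0$. For small $\delta\in(0,1)$, the matrix density
$$A(\kappa)=(1-\delta)c_m\kappa^{-1/m}-\delta\sum_ih_i(\kappa)B_i$$
is positive definite. Up to a constant matrix, $x^{1/m}-\int A(\kappa)f_\kappa(x)\,d\kappa$ is $\delta$ times a uniform approximation of $\mathcal G(x)$.

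Truncate the integral to a large compact interval. This adds a nonnegative scalar function, arbitrarily small on $[0,6]$. Then replace the integral by a Riemann sum $\sum_{k=1}^pA_kf_{\kappa_k}$. The numbers $\delta,p,\kappa_k$ do not depend on $N$. Set
$$\Sigma=\bigoplus_k\kappa_k1_N,\qquad \Sigma_{yx}=(A_1^{1/2},\dots,A_p^{1/2}).$$
Alignment would force the $A_k$ to have orthogonal ranges, so these data are not aligned.

Fix $X=\epsilon S$ and minimize over the weights. By (A3), the result is
$$\mathcal L_{\rm red}(X)=m\beta^{n/m}\operatorname{tr}X^{1/m}-\sum_k\operatorname{tr}[A_kf_{\kappa_k}(X)].$$
Parametrize $\beta$ by $m\beta^{n/m}=1+\delta h$. For any prescribed $\varepsilon>0$, the construction gives
$$\frac{\mathcal L_{\rm red}(X)}{\delta N}=G(X)+h\,a(X)+\text{const}+\text{err},\tag{E3}$$
where $\text{err}\ge-\varepsilon$ always, and $\text{err}\le\varepsilon$ if $\|X\|\le6$. We choose a small $h_0$ first, then $\varepsilon=h_0\omega_0/3$, and consider $|h|\le h_0$.

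**States of low loss.** Let $\mathcal L_0=\min_i\mathcal L_{\rm red}(E_i)$, and suppose that
$$\mathcal L\le\mathcal L_0+\varepsilon\delta N.\tag{E4}$$
By (E3), $G+ha\le\min_iha_i+3\varepsilon$. Hence $G=O(h_0)$, and (E2) applies. The same inequality gives $a\le a_1+\omega_0$ at $h=h_0$, and $a\ge a_2-\omega_0$ at $h=-h_0$.

Equations (E3) and (E4) also give $\mathcal L-\min\mathcal L=O(h_0N)$, with a constant independent of $\delta$. Put
$$b_1=\frac1N\|W^{(1)}\|_F^2,\qquad b_2=\frac1{mN}\sum_{i\ge2}\|W^{(i)}\|_F^2 .$$
Balancing the last $m$ layers leaves $\boldsymbol W$ unchanged, so $b_2=\beta^{1/m}a+O(h_0)$. Rescaling those layers against the first also leaves $\boldsymbol W$ unchanged, so
$$b_1+mb_2-nb_1^{1/n}b_2^{m/n}=O(h_0).$$
With $\beta_0=m^{-m/n}$, it follows that
$$\mathcal N=n\beta_0^{1/m}a+O(\sqrt{h_0}).$$
For small $h_0$, condition (E4) therefore implies all the asserted bounds, with
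$$[\mathcal N_-,\mathcal N_+]=n\beta_0^{1/m}\,[2^{1/m}+3\omega_0,\ 4^{1/m}-3\omega_0].$$

**Positive temperature.** The data are now fixed. The value $\mathcal L_0=O(N)$ is attained by weights of bounded operator norm. On a sufficiently small fixed operator-norm ball around them, $\mathcal L\le\mathcal L_0+\varepsilon\delta N/2$. This ball has volume at least $e^{-CN^2}$ for the measure $\prod\sqrt N\,dw$.

On the other hand, $\mathcal L\ge\beta\sum_i\|W^{(i)}\|_F^2-CN$, so $\int e^{-N\mathcal L/2}\le e^{CN^2}$. For $T\le1$, the probability that (E4) fails is therefore at most
$$\exp\Big(N^2\Big[C'-\frac{\varepsilon\delta}{4T}\Big]\Big).$$
This is at most $e^{-N^2}$ for small $T$, uniformly in $|h|\le h_0$.

Finally, suppose that a subsequential limit of the concave functions $\mathcal F_N$ were differentiable throughout $[\beta_-,\beta_+]$. Then $\mathcal N$ would concentrate at its derivative, which is continuous. By the endpoint bounds, this derivative would take a value inside the forbidden interval, a contradiction. ∎
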